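\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\E{\mathbb{E}}
\newcommand{\bb}[1]{\mathbf{#1}}

\begin{document}

\title{The Exact Condition for Achieving the Multiple Access Cut in a Class of Vector Gaussian Parallel Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian network in which a multi-antenna source reaches a multi-antenna destination through two single-antenna relays. Its capacity is at most the rate $R^*$ of the second hop with fully cooperating relays, and Kim and Chung gave a sufficient condition for equality. We give a necessary and sufficient condition, in the form of an exact threshold on the source power. It holds for every first-hop channel, provided the second hop satisfies an explicit inequality. That inequality holds, for instance, when each relay has a zero-forcing SNR of at least $5/4$ at the destination. The threshold is attained by a Decode-and-Forward (DF) scheme without a common message, in which one pair of correlated codewords serves both hops. The converse covers all relaying strategies. For symmetric networks in this class with a full-rank first hop, the condition has a closed form. If, in addition, neither hop has orthogonal channel vectors, the threshold lies strictly between the power allowed by the cut-set bound and the power required by the earlier condition.
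\end{abstract}

\section{Introduction}
Relays that transmit coherently can act as one antenna array, but the source must spend resources to coordinate them. The parallel relay network of Schein \cite{Schein}, a broadcast channel (BC) followed by a multiple access channel (MAC), is the simplest model of this trade-off. In the Gaussian case its capacity is known to within a constant gap \cite{ADT,DDF}. Sharper results exist when one hop is replaced by noiseless links. For a noiseless second hop, the cut-set bound was improved in \cite{WOPS,GLL}. For a noiseless first hop, Traskov and Kramer \cite{TK} used correlated codewords, an idea going back to \cite{AH}. Kang et al.\ \cite{KLC} and Saeedi Bidokhti and Kramer \cite{SK} proved this optimal for a scalar Gaussian MAC over a range of link rates, using a technique of Ozarow \cite{Ozarow}.

Kim and Chung \cite{KC} considered the network in which both hops are vector Gaussian channels. Their source sends two private messages and a common message, and the relays use the latter to correlate their signals. If the BC supports a rate triple of maximum sum-rate for the MAC, the capacity equals the MAC cut $R^*$ \cite[Theorem 5]{KC}. Geng and Nair \cite{GN} later proved that the BC region used there is the capacity region. A better BC code for the same three messages therefore cannot weaken this condition.

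In this paper, we determine exactly when the capacity equals $R^*$. The first hop is arbitrary. The second hop must satisfy inequality (\ref{eq:A}) below, which limits the optimal relay correlation $\rho$ and holds whenever both zero-forcing SNRs are at least $5/4$. Under this assumption, the capacity is $R^*$ if and only if the source power is at least the value $P^*$ of an optimization problem in six real variables (Theorem \ref{th:main}). We also settle the case $\rho=1$, where the condition of \cite{KC} turns out to be necessary. Some second hops with $\rho<1$ remain uncovered, and we do not determine the capacity below the threshold.

For achievability, we observe that Marton coding \cite{Marton} over a non-orthogonal BC already leaves the relays with correlated codewords. We derive the relay signals from these codewords, so the rate penalty is the larger of the penalties of the two hops rather than their sum. The ingredients are standard. Jointly typical pairs serve as correlated messages in \cite{CP}, one codeword serves two purposes in hybrid coding \cite{MLK}, and \cite{LC} gives a general framework for such schemes.

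Most of the work is in the converse, since the relays need not decode. We show that a code approaching $R^*$ nevertheless induces two variables that behave like decoded, dependent messages. We then bound the power needed to broadcast such messages. The bound uses an auxiliary receiver, as in \cite{Ozarow,GohariNair}, and an extremal inequality related to those of \cite{LV,GN}.

Section II describes the model. Section III proves the converse. Section IV gives the DF scheme, the optimality condition, and its form for symmetric channels. Section V contains numerical values, and Section VI concludes.

\section{System Model}
We use the model of \cite{KC}, with full-duplex relays and no direct link:
\[
y_{ri}=\bb g_i\bb x_s+n_{ri}\quad(i=1,2),\qquad
\bb y_d=\bb h_1x_{r1}+\bb h_2x_{r2}+\bb n_d,
\]
where
\begin{itemize}
\item $\bb x_s\in\mathbb C^M$ is the source signal, with power limit $P_s$, and $x_{ri}\in\mathbb C$ is the signal of relay $i$, with power limit $P_{ri}$;
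\item $\bb g_i\in\mathbb C^{1\times M}$ and $\bb h_i\in\mathbb C^{N}$ are fixed and nonzero;
\item all noise components are independent $\mathcal{CN}(0,1)$ variables.
\end{itemize}
We adopt the following conventions.
\begin{itemize}
\item $\bb G$ has rows $\bb g_i$, $\bb H$ has columns $\bb h_i$, $\bb x_r=(x_{r1},x_{r2})^T$ and $\bb y_r=(y_{r1},y_{r2})^T$. Logarithms are natural, and $L(t)=-\log(1-t^2)$, with $L(\pm1)=\infty$.
\item We absorb $\sqrt{P_{ri}}$ and a phase into $\bb h_i$, so that $P_{r1}=P_{r2}=1$ and
\[
\bb S=\bb H^\dagger\bb H=\begin{bmatrix}\alpha&\sigma\\ \sigma&\beta\end{bmatrix},\qquad \sigma=\sqrt{\alpha\beta}\cos\varphi_h\ge0,\qquad \Delta=\det\bb S.
\]
\item The power needed to produce a given $\bb G\bb x_s$ depends on $\bb G$ only through $\bb G\bb G^\dagger$. We rotate the phase of $y_{r2}$ so that $\bb g_1\bb g_2^\dagger\ge0$ and replace $\bb G$ by $(\bb G\bb G^\dagger)^{1/2}$. Thus $\bb G$ is a real symmetric $2\times2$ matrix.
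\end{itemize}

\begin{definition}
A code of length $n$ and rate $R$ has an encoder mapping one of $\lceil e^{nR}\rceil$ equally likely messages to $\bb x_s^n$, relay functions mapping past received symbols to the current input, and a decoder acting on $\bb y_d^n$. The power limits apply to the expected power averaged over the block.
\end{definition}

\begin{definition}
The capacity $C$ is the supremum of the rates at which some sequence of codes has vanishing average error probability.
\end{definition}

\section{Capacity Upper Bound}
\subsection{The MAC Cut and the Power Threshold}
Let $\bb Q(\varrho)$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $\varrho$. Over $\bb Q\succeq0$ with $Q_{ii}\le1$, the quantity
\[
\det(\bb I+\bb S\bb Q)=1+\alpha Q_{11}+\beta Q_{22}+2\sigma\operatorname{Re}Q_{12}+\Delta\det\bb Q
\]
has the unique maximizer $\bb Q(\rho)$, where $\rho=\min(\sigma/\Delta,1)$ and $\rho=1$ if $\Delta=0$ (cf.\ \cite[Lemma 1]{KC}). The MAC cut gives
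\[
C\le R^*:=\log\det(\bb I+\bb S\bb Q(\rho)).
\]
For the rest of this section, $\rho<1$. With $\bb x_r\sim\mathcal{CN}(0,\bb Q(\rho))$, put $a_i=I(x_{ri};\bb y_d)$, that is,
\[
a_1=R^*-\log(1+(1-\rho^2)\beta),\qquad a_2=R^*-\log(1+(1-\rho^2)\alpha).
\]
The zero-forced output $\bb S^{-1}\bb H^\dagger\bb y_d$ has covariance $\bb Q(\rho)+\bb S^{-1}=\diag(1/z_1,1/z_2)$, where $z_1=\Delta/(\Delta+\beta)$ and $z_2=\Delta/(\Delta+\alpha)$. Estimating $x_{ri}$ from its two independent components gives
\begin{equation}\label{eq:z}
1-e^{-a_1}=z_1+\rho^2z_2,\qquad 1-e^{-a_2}=z_2+\rho^2z_1.
\end{equation}
In particular $0<a_i<R^*$. Our assumption on the second hop is
\begin{equation}\label{eq:A}
\rho\le\psi(a_1,a_2),\qquad
\psi(a_1,a_2):=\frac{\sqrt{(1-e^{-a_1})(1-e^{-a_2})}}{1+e^{-(a_1+a_2)/2}}.
\end{equation}
The function $\psi$ increases in each argument.

\begin{remark}\label{rem:zf}
Suppose the zero-forcing SNRs $\alpha\sin^2\varphi_h$ and $\beta\sin^2\varphi_h$ are at least $5/4$. Then $\rho\le4/5$ and $z_i\ge5/9$. Hence $1-e^{-a_i}\ge5(1+\rho^2)/9\ge2\rho/(1+\rho)$, because $5\rho^3+5\rho^2-13\rho+5$ has a positive minimum (about $0.035$) on $\rho\ge0$. This implies (\ref{eq:A}).
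\end{remark}

A \emph{configuration} consists of a real $2\times2$ matrix $\bb F$ and unit vectors $\bb u_1,\bb u_2\in\mathbb R^2$. It describes the input $\bb x_s=\bb F\xi$ and the auxiliary variables $U_i=\bb u_i^T\xi$, where $\xi\sim\mathcal{CN}(0,\bb I)$. We write
\[
t=\bb u_1^T\bb u_2,\qquad \bb f_i=(\bb g_i\bb F)^T,\qquad
R_i=I(U_i;y_{ri})=-\log\Big(1-\frac{(\bb u_i^T\bb f_i)^2}{1+\|\bb f_i\|^2}\Big).
\]

\begin{definition}
The power threshold $P^*$ is the minimum of $\tr(\bb F^T\bb F)$ over configurations satisfying
\begin{equation}\label{eq:P}
R_1\ge a_1,\quad R_2\ge a_2,\quad R_1+R_2\ge R^*+L(\rho),\quad R_1+R_2\ge R^*+L(t).
\end{equation}
If there is no such configuration, $P^*=\infty$.
\end{definition}

We will use two standard facts. The first is Ozarow's inequality. If $(W_1,W_2)\leftrightarrow X\leftrightarrow V$ is a Markov chain, then
\begin{equation}\label{eq:oz}
I(W_1;W_2)\ge I(X;V)-I(X;V|W_1)-I(X;V|W_2),
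\end{equation}
since the difference of the two sides is $I(W_1;W_2|V)+I(X;V|W_1,W_2)$. Taking $W_i=x_{ri}$ and $V=\bb y_d$ gives
\begin{equation}\label{eq:asum}
a_1+a_2\le R^*+L(\rho).
\end{equation}

For the second, let $\xi$ be a random complex $2\times n$ matrix with finite $\bb K=\E[\xi\xi^\dagger]$. Let $\bb O=\bb T\xi+\bb Z$, where $\bb Z$ is independent standard Gaussian noise. We call $\Phi=\bb T^\dagger\bb T$ the Gram matrix of this observation. An observation with a smaller Gram matrix is a degraded version of it. For $\Pi\succeq0$, the relative entropy of $\bb O$ with respect to the output produced by independent $\mathcal{CN}(0,\Pi)$ columns is
\begin{equation}\label{eq:D}
D_\Pi(\Phi)=n\log\det(\bb I+\Pi\Phi)+\tr\big[\Phi(\bb I+\Pi\Phi)^{-1}(\bb K-n\Pi)\big]-I(\xi;\bb O).
\end{equation}
It is nonnegative, and by data processing it is nondecreasing in $\Phi$.

\subsection{The Second Hop: Codes That Approach the MAC Cut}
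A relay signal depends on the noise at that relay. The next lemma lets us remove this dependence when it is weak. Arguments of this type appear in \cite{BWO,PW}.

\begin{lemma}[Resampling the noise]\label{lem:res}
Let $Y=s(X)+Z\in\mathbb C^n$, where $\E\|s(X)\|^2<\infty$ and $Z\sim\mathcal{CN}(0,\bb I)$ is independent of $X$. Suppose $I(W;Y|X)\le n\delta$ with $\delta>0$. Let $Y'=s(X)+Z'$, where $Z'\sim\mathcal{CN}(0,\bb I)$ is independent of $(X,W)$. Then
\[
I(W;Y')\ge I(W;Y)-n(\delta+3\delta^{1/3}).
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

A \emph{broadcast triple} is any $(W_1,W_2,\bb x_s^n)$ that is independent of the relay noises and has finite power $P=\E\|\bb x_s^n\|^2/n$ and finite $I(W_1;W_2)$. For such a triple, put
\[
r_i=\tfrac1nI(W_i;y_{ri}^n),\qquad r_0=\tfrac1nI(W_1;W_2).
\]

\begin{lemma}[Induced messages]\label{lem:mac}
Let $\rho<1$ and $C=R^*$. For every $\delta>0$ there is a broadcast triple with $P\le P_s$ such that
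\[
r_1\ge a_1-\delta,\qquad r_2\ge a_2-\delta,\qquad r_1+r_2-r_0\ge R^*-\delta,
\]
and such that $r_0\ge L(\rho)-\delta$ if (\ref{eq:A}) holds.
\end{lemma}
\begin{IEEEproof}
We omit the superscript $n$. By Fano's inequality there are codes with $I(\bb x_s;\bb y_d)\ge nR^*-o(n)$. With $\bb Q_n=\E[\bb x_r\bb x_r^\dagger]/n$,
\[
I(\bb x_s;\bb y_d)+I(\bb x_r;\bb y_d|\bb x_s)=I(\bb x_r;\bb y_d)\le n\log\det(\bb I+\bb S\bb Q_n)\le nR^*.
\]
Since the maximizer is unique,
\begin{equation}\label{eq:tight}
\bb Q_n\to\bb Q(\rho),\qquad I(\bb x_r;\bb y_d)=nR^*-o(n),\qquad I(\bb x_r;\bb y_d|\bb x_s)=o(n).
\end{equation}

Fix $\epsilon>0$ with $\epsilon\bb S\preceq\bb I$. As $\bb S\succ0$, we can also fix an integer $k$ with $k\epsilon\bb S\succeq\bb I$. Let $W_i$ be $x_{ri}$ plus independent $\mathcal{CN}(0,\epsilon\bb I)$ noise, and let $W=(W_1,W_2)$. As an observation of $\bb x_r$, $W$ is at least as good as $\bb y_d$ and no better than $k$ conditionally independent copies of $\bb y_d$. Hence $I(\bb x_s;W)\ge nR^*-o(n)$ and
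\begin{equation}\label{eq:weak}
I(y_{ri};W_i|\bb x_s)\le I(\bb x_r;W|\bb x_s)\le kI(\bb x_r;\bb y_d|\bb x_s)=o(n).
\end{equation}
The variables $W_1,W_2$ are independent given $\bb x_s$, so
\begin{equation}\label{eq:m1}
I(\bb x_s;W_1)+I(\bb x_s;W_2)-I(W_1;W_2)=I(\bb x_s;W)\ge nR^*-o(n).
\end{equation}

The normalized second-moment matrix of $\bb x_r-(1,\rho)^TW_1$ tends to $\diag(0,1-\rho^2)+O(\epsilon)$. By the maximum entropy bound, any observation $\bb O$ of $\bb x_r$ with a fixed Gram matrix $\Phi$ and independent noise satisfies
\begin{equation}\label{eq:cond}
I(\bb x_r;\bb O|W_1)\le n\log(1+(1-\rho^2)\Phi_{22})+nO(\epsilon)+o(n).
\end{equation}
The same holds for $W_2$ with $\Phi_{11}$. Using (\ref{eq:weak}), (\ref{eq:tight}) and (\ref{eq:cond}),
\begin{equation}\label{eq:m2}
I(\bb x_s;W_i)=I(\bb x_r;W_i)-o(n)\ge I(\bb y_d;W_i)-o(n)\ge na_i-nO(\epsilon)-o(n).
\end{equation}

Now assume (\ref{eq:A}). By (\ref{eq:z}), $e^{-a_i}\ge1-z_1-z_2$, and therefore
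\[
\rho^2(2-z_1-z_2)^2\le(z_1+\rho^2z_2)(z_2+\rho^2z_1)=(1+\rho^2)^2z_1z_2+\rho^2(z_1-z_2)^2.
\]
This reads $4\rho^2(1-z_1)(1-z_2)\le(1+\rho^2)^2z_1z_2$, or $2\rho\sqrt{\alpha\beta}\le(1+\rho^2)\Delta$. Define
\begin{equation}\label{eq:w}
\bb w=\sqrt{\frac{\rho}{1-\rho^2}}\,\big((\alpha/\beta)^{1/4},(\beta/\alpha)^{1/4}\big)^T.
\end{equation}
Then $\bb w^T\bb S^{-1}\bb w=2\rho(\sqrt{\alpha\beta}/\Delta-\rho)/(1-\rho^2)\le1$, so $\bb w\bb w^T\preceq\bb S$. Let $V=\bb w^T\bb x_r+Z$ with fresh noise. By (\ref{eq:D}) and (\ref{eq:tight}), $D_{\bb Q(\rho)}(\bb w\bb w^T)\le D_{\bb Q(\rho)}(\bb S)=o(n)$. Thus $I(\bb x_r;V)=n\log(1+\bb w^T\bb Q(\rho)\bb w)+o(n)$. Since $w_1w_2=\rho/(1-\rho^2)$,
\[
(1+(1-\rho^2)w_1^2)(1+(1-\rho^2)w_2^2)=(1-\rho^2)(1+\bb w^T\bb Q(\rho)\bb w).
\]
Inequalities (\ref{eq:oz}) and (\ref{eq:cond}) now give
\begin{equation}\label{eq:m3}
I(W_1;W_2)\ge nL(\rho)-nO(\epsilon)-o(n).
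\end{equation}

Finally, keep $(W_1,W_2,\bb x_s)$ and draw the relay noises afresh. With the original noise, $I(W_i;y_{ri})\ge I(W_i;\bb x_s)$. By (\ref{eq:weak}) and Lemma \ref{lem:res}, the resulting triple has $nr_i\ge I(W_i;\bb x_s)-o(n)$. The claim follows from (\ref{eq:m1}), (\ref{eq:m2}) and (\ref{eq:m3}) on taking $\epsilon$ small and then $n$ large.
\end{IEEEproof}

\subsection{The First Hop: MISO BC with Dependent Messages}
We first treat one relay together with one auxiliary receiver.

\begin{lemma}[Extremal inequality]\label{lem:ext}
Let $\bb f=(A,B)^T$ and $\bb v=(p,q)^T$ be real, and put $\Psi_f=\bb f\bb f^T/(1+B^2)$ and $\Psi_v=\bb v\bb v^T/(1+q^2)$. Suppose $\lambda\ge\theta\ge\mu\ge0$ and $\ell,m\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\lambda\Psi_f-\theta\Psi_v=\diag(\ell,-m),\qquad \mu(\Psi_v-\Psi_f)\preceq\diag(0,m).
\end{equation}
Let $\xi$ be any random $2\times n$ matrix with finite $\bb K=\E[\xi\xi^\dagger]$. Let $Y=\bb f^T\xi+Z$ and $V=\bb v^T\xi+Z'$, with standard Gaussian noises independent of $(\xi,W)$. Then
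\begin{multline}\label{eq:ext}
\lambda I(W;Y)+\theta I(\xi;V|W)-\mu I(\xi;V)\\
\le n\Big[\lambda\log\frac{1+\|\bb f\|^2}{1+B^2}+\theta\log(1+q^2)-\mu\log(1+\|\bb v\|^2)\Big]+\tr[\Omega(\bb K-n\bb I)],
\end{multline}
where
\[
\Omega=\frac{\lambda\bb f\bb f^T}{1+\|\bb f\|^2}-\frac{\mu\bb v\bb v^T}{1+\|\bb v\|^2}+\diag(0,m).
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

Call a configuration \emph{stationary} if it satisfies (\ref{eq:P}) and the Karush--Kuhn--Tucker conditions for minimizing $\tr(\bb F^T\bb F)$. Let $\nu_1,\nu_2,\nu,\theta\ge0$ be the multipliers of the four constraints, in order, and put $\lambda_i=\theta+\nu+\nu_i$. Scaling $\bb F$ upward increases both $R_i$ with positive derivative at any feasible point. The Mangasarian--Fromovitz qualification therefore holds, and every minimizer is stationary.

\begin{lemma}[Power of dependent messages]\label{lem:bc}
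Let $\bb G$ have rank two, and fix a stationary configuration. Suppose that (\ref{eq:A}) holds or that $|t|>\rho$. Then every broadcast triple satisfies
\begin{equation}\label{eq:bc}
P-\tr(\bb F^T\bb F)\ge\sum_{i=1}^2\nu_i(r_i-a_i)+\nu\big(r_1+r_2-R^*-L(\rho)\big)+\theta(r_1+r_2-r_0-R^*).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By complementary slackness, (\ref{eq:bc}) is equivalent to
\begin{equation}\label{eq:bc2}
\lambda_1r_1+\lambda_2r_2-\theta r_0\le\lambda_1R_1+\lambda_2R_2-\theta L(t)+P-\tr(\bb F^T\bb F).
\end{equation}

\textbf{Step 1) Stationarity.} Changing the sign of $\bb u_2$ if needed, assume $0\le t<1$, and put $c=t/\sqrt{1-t^2}$. For $\{i,j\}=\{1,2\}$, define the unit vector $\bb u_i^\perp$ by $\bb u_j=t\bb u_i+\sqrt{1-t^2}\,\bb u_i^\perp$. Write
\[
\bb f_i=A_i\bb u_i+B_i\bb u_i^\perp,\qquad \gamma_i=e^{R_i}-1=\frac{A_i^2}{1+B_i^2}>0.
\]
Differentiating $\sum_i\lambda_iR_i-\theta L(t)-\tr(\bb F^T\bb F)$ in the angle of $\bb u_i$ and in $\bb F$ gives
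\begin{equation}\label{eq:kkt}
\frac{\lambda_iA_iB_i}{1+B_i^2}=\theta c,\qquad
\bb F=\sum_i\lambda_i\bb g_i^T\bb d_i^T,\qquad
\bb d_i:=\frac{\bb f_i}{1+\|\bb f_i\|^2}-\frac{B_i\bb u_i^\perp}{1+B_i^2}.
\end{equation}

Both $\lambda_i$ are positive. Indeed, suppose $\lambda_1=0$. Then $\theta=\nu=0$, and $\bb F\ne0$ forces $\nu_2=\lambda_2>0$. By (\ref{eq:kkt}), $B_2=0$ and $\bb F\xi$ is a function of $U_2$. Hence $R_1\le I(U_1;U_2)=L(t)$, so $R_2\ge R^*>a_2$. This contradicts $\nu_2>0$.

Put $\kappa_i=\theta/\lambda_i\in[0,1]$. By (\ref{eq:kkt}), $\bb d_i$ is a nonzero multiple of $\bb u_i-\kappa_ic\,\bb u_i^\perp$, and hence of $(1-t^2+\kappa_it^2)\bb u_i-\kappa_it\bb u_j$. The determinant of these coefficients is
\[
(1-t^2)\big[1-(1-\kappa_1)(1-\kappa_2)t^2\big]>0.
\]
Thus $\bb F$ is invertible. For the given triple, we now set $\xi=\bb F^{-1}\bb x_s^n$ and $\bb K=\E[\xi\xi^\dagger]$. Then $y_{ri}^n=\bb f_i^T\xi+n_{ri}^n$ and $\tr(\bb F^T\bb F\bb K)=nP$.

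If $\theta t=0$, then $B_i=0$, $R_i=\log(1+\|\bb f_i\|^2)$, and $\bb F^T\bb F=\sum_i\lambda_i\bb f_i\bb f_i^T/(1+\|\bb f_i\|^2)$. In this case (\ref{eq:bc2}) follows from $r_0\ge0$, $nr_i\le I(\xi;y_{ri}^n)$ and $D_{\bb I}(\bb f_i\bb f_i^T)\ge0$. From now on, $\theta,t>0$.

\textbf{Step 2) The auxiliary receiver.} Write $\bb v\in\mathbb R^2$ as $p_i\bb u_i+q_i\bb u_i^\perp$ for $i=1,2$. Call $\bb v$ \emph{admissible} if $p_1p_2=t(1+\|\bb v\|^2)$. Since $p_j=tp_i+\sqrt{1-t^2}\,q_i$, this is equivalent, for either $i$, to $p_iq_i=c(1+q_i^2)$. For a standard Gaussian input it says that $U_1$ and $U_2$ are independent given the noisy observation along $\bb v$. Then (\ref{eq:oz}) is an equality, which gives
\begin{equation}\label{eq:Lt}
L(t)=\log(1+\|\bb v\|^2)-\log(1+q_1^2)-\log(1+q_2^2).
\end{equation}

Fix an admissible $\bb v$ and put $s_i=p_i^2/(1+q_i^2)>0$. In the basis $(\bb u_i,\bb u_i^\perp)$, the matrices of Lemma \ref{lem:ext} for the pair $(\bb f_i,\bb v)$ are
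\begin{equation}\label{eq:psis}
\Psi_f=\begin{bmatrix}\gamma_i&\kappa_ic\\ \kappa_ic&\kappa_i^2c^2/\gamma_i\end{bmatrix},\qquad
\Psi_v=\begin{bmatrix}s_i&c\\ c&c^2/s_i\end{bmatrix}.
\end{equation}
So $\lambda_i\Psi_f-\theta\Psi_v=\diag(\ell_i,-m_i)$, where
\[
\ell_i=\lambda_i\gamma_i-\theta s_i,\qquad
m_i=\frac{\theta q_i^2}{1+q_i^2}-\frac{\lambda_iB_i^2}{1+B_i^2}=\frac{\theta c^2\ell_i}{\lambda_i\gamma_is_i}.
\]
In particular, $\ell_i$ and $m_i$ have the same sign. We also have
\[
\frac{\bb v\bb v^T}{1+\|\bb v\|^2}=\sum_i\Big(c\,\bb u_i+\frac{q_i^2}{1+q_i^2}\bb u_i^\perp\Big)(\bb u_i^\perp)^T.
\]
To check this, note that the vector in parentheses is $c\bb v/p_i$, so both sides map $\bb u_j$ to $t\bb v/p_i$. Substituting into $\bb F^T\bb F=\sum_i\lambda_i\bb f_i\bb d_i^T$ and using (\ref{eq:kkt}) yields
\begin{equation}\label{eq:FF}
\bb F^T\bb F=\sum_i\Big[\frac{\lambda_i\bb f_i\bb f_i^T}{1+\|\bb f_i\|^2}+m_i\bb u_i^\perp(\bb u_i^\perp)^T\Big]-\frac{\theta\bb v\bb v^T}{1+\|\bb v\|^2}.
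\end{equation}

Suppose that $\bb v$ and $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=\theta$ can be chosen so that Lemma \ref{lem:ext} applies for both $i$. Let $V=\bb v^T\xi+Z$. By (\ref{eq:oz}),
\[
n(\lambda_1r_1+\lambda_2r_2-\theta r_0)\le\sum_i\big[\lambda_iI(W_i;y_{ri}^n)+\theta I(\xi;V|W_i)-\mu_iI(\xi;V)\big].
\]
Apply (\ref{eq:ext}) to each summand in its own basis. By (\ref{eq:Lt}), the constants add to $n[\sum_i\lambda_iR_i-\theta L(t)]$. By (\ref{eq:FF}), the matrices $\Omega$ add to $\bb F^T\bb F$. This gives (\ref{eq:bc2}). It remains to make the choice.

\textbf{Step 3) The case $t>\rho$.} By (\ref{eq:asum}), $R_1+R_2>R^*+L(\rho)\ge a_1+a_2$. Hence $\nu=0$ and one $\nu_i$ vanishes, say $\nu_2$. Then $\lambda_2=\theta$, and $\bb v=\bb f_2$ is admissible by (\ref{eq:kkt}). Take $\mu_1=0$ and $\mu_2=\theta$. For $i=2$, (\ref{eq:hyp}) holds with $\ell_2=m_2=0$. Equation (\ref{eq:FF}) reduces to its $i=1$ bracket, so $\bb F^T\bb F\succ0$ forces $m_1>0$. Thus $\ell_1>0$, and (\ref{eq:hyp}) holds for $i=1$.

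\textbf{Step 4) The case $t\le\rho$.} Here (\ref{eq:A}) holds, so $t\le\psi(R_1,R_2)$. Equivalently, $t\sqrt{(1+\gamma_1)(1+\gamma_2)}\le\sqrt{\gamma_1\gamma_2}-t$. Squaring gives
\begin{equation}\label{eq:small}
t^2\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)+\frac{2t}{\sqrt{\gamma_1\gamma_2}}\le1-t^2.
\end{equation}
With $k=\sqrt{\gamma_2/\gamma_1}$, choose
\[
\bb v=\sqrt{\frac t{1-t^2}}\,\big(k^{-1/2}\bb u_1+k^{1/2}\bb u_2\big).
\]
Then $q_1^2=tk$ and $p_1q_1=c(1+tk)$, so $\bb v$ is admissible. Moreover, $s_1=t(t+1/k)/(1-t^2)$ and $s_2=t(t+k)/(1-t^2)$. Thus (\ref{eq:small}) says $s_1/\gamma_1+s_2/\gamma_2\le1$. It follows that $s_i<\gamma_i$ and $\ell_i,m_i>0$, and that we can split $\theta=\mu_1+\mu_2$ with $0\le\mu_i\le\theta(1-s_i/\gamma_i)$.

For $\bb x\in\mathbb R^2$, put $y=x_1+\kappa_icx_2/\gamma_i$ and $d=c/s_i-\kappa_ic/\gamma_i$. Then $d=m_i/(\theta c)$ and $0\le d\le c/s_i$, so $s_id^2\le m_i/\theta$. By (\ref{eq:psis}) and maximization over $y$,
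\[
\bb x^T(\Psi_v-\Psi_f)\bb x=s_i(y+dx_2)^2-\gamma_iy^2\le\frac{s_id^2x_2^2}{1-s_i/\gamma_i}\le\frac{m_ix_2^2}{\theta(1-s_i/\gamma_i)}.
\]
Multiplying by $\mu_i$ gives the second condition in (\ref{eq:hyp}).
\end{IEEEproof}

Combining the two hops gives the converse.

\begin{theorem}[Necessary source power]\label{th:conv}
Let $\rho<1$. Suppose that (\ref{eq:A}) holds, or that $\bb G$ has rank two and some minimizer in (\ref{eq:P}) has $|t|>\rho$. If $P_s<P^*$, then $C<R^*$.
\end{theorem}
\begin{IEEEproof}
Suppose $C=R^*$, and first let $\bb G$ have rank two. A large multiple of $\bb G^{-1}$, with the standard basis as $\bb u_1,\bb u_2$, is feasible. A minimizer exists by compactness, and under the second hypothesis we take one with $|t|>\rho$. Insert the triple of Lemma \ref{lem:mac} into (\ref{eq:bc}). Under (\ref{eq:A}), each of the four differences on the right is at least $-2\delta$. Under the second hypothesis, $\nu=0$ and the other three are at least $-\delta$. Letting $\delta\to0$ gives $P_s\ge P^*$.

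If $\bb G$ has rank one, put $\bb G_\epsilon=(\bb G^2+\epsilon\bb I)^{1/2}$. The input $\bb G_\epsilon^{-1}\bb G\bb x_s$ turns a code for $\bb G$ into a code for $\bb G_\epsilon$ without increasing the power. Since (\ref{eq:A}) does not involve $\bb G$, each $\bb G_\epsilon$ has a feasible configuration of power at most $P_s$. A limit point as $\epsilon\to0$ is feasible for $\bb G$.
\end{IEEEproof}

\section{Decode-and-Forward (DF) with Correlated Codewords}
\subsection{Achievable Rate}
Each relay decodes one index and sends the codeword attached to it. The source uses only index pairs whose codewords are suitably correlated for both hops.

\begin{theorem}\label{th:ach}
Take any $\varrho\in[0,1)$ and any configuration with $\tr(\bb F^T\bb F)\le P_s$, $|t|<1$ and $R_1,R_2>0$. Then
\begin{equation}\label{eq:ach}
C\ge\min\left\{\begin{array}{l}
\log\det(\bb I+\bb S\bb Q(\varrho)),\\
R_1+\log(1+(1-\varrho^2)\beta),\\
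R_2+\log(1+(1-\varrho^2)\alpha),\\
R_1+R_2-\max\{L(t),L(\varrho)\}
\end{array}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\bb x_r\sim\mathcal{CN}(0,\bb Q(\varrho))$ be jointly Gaussian with $(U_1,U_2)$. Put $\bar U_i=(U_i,x_{ri})$, and assume $I_0=I(\bar U_1;\bar U_2)$ is finite. We first show that every positive rate
\begin{equation}\label{eq:gen}
R<\min\{I(\bb x_r;\bb y_d),\ J_1,\ J_2,\ R_1+R_2-I_0\},\qquad J_i:=R_i+I(\bb x_r;\bb y_d|\bar U_i),
\end{equation}
is achievable. We then choose the joint law.

\textbf{Step 1) Codebook rates.} For $j\ne i$, put $\bar b_i=\min\{R_i,\,I_0+I(\bb x_r;\bb y_d|\bar U_j)\}>0$. All four possible values of $\bar b_1+\bar b_2$ exceed $R+I_0$, by (\ref{eq:gen}) and (\ref{eq:oz}). So we can choose $0<b_i<\bar b_i$ with
\[
R+I_0<b_1+b_2<I(\bb x_r;\bb y_d)+I_0.
\]

\textbf{Step 2) Encoding.} Draw $N_i=\lceil e^{nb_i}\rceil$ independent codewords from the marginal law of $\bar U_i^n$. Label each index pair independently and uniformly with one of the $N_0=\lceil e^{nR}\rceil$ messages. Let $\omega_{jk}$ be the density of the joint law of $(\bar U_1^n,\bar U_2^n)$ with respect to the product law, evaluated at the pair $(j,k)$. As in the likelihood encoder \cite{SCP}, the source picks a pair labeled with its message, with probability proportional to $\omega_{jk}$. It sends $\bb F\xi^n$, which is determined by $(U_1^n,U_2^n)$.

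Compare this with a planted experiment. There, a uniformly chosen pair is drawn from the joint law, everything else is drawn as before, and the message is the label of that pair. Given the code and the message, the pair has the same law in both experiments. The planted law of the code and the message has density
\[
\Lambda=\frac{N_0}{N_1N_2}\sum_{j,k}\omega_{jk}\,1\{(j,k)\text{ carries the message}\}
\]
with respect to the true law. Let $\Lambda'\le\Lambda$ keep only the terms with $\omega_{jk}\le e^{n(I_0+\delta)}$. Then $\E\Lambda=1$, and $\E\Lambda'\to1$ by the law of large numbers. Terms sharing no index are independent, and terms sharing one index have covariance at most $(N_1N_2)^{-2}$. For small $\delta$, therefore,
\[
\operatorname{Var}\Lambda'\le\frac{N_0e^{n(I_0+\delta)}}{N_1N_2}+\frac1{N_1}+\frac1{N_2}\to0.
\]
The total variation distance between the experiments tends to zero, so we may analyze the planted one.

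\textbf{Step 3) Decoding.} All decoders use information density threshold tests. Relay $i$ recovers its index because $b_i<I(U_i;y_{ri})$, and it sends the $x_{ri}^n$ part of that codeword. The destination looks for a pair passing the three tests associated with
\[
I(\bar U_1;\bar U_2,\bb y_d),\qquad I(\bar U_2;\bar U_1,\bb y_d),\qquad I_0+I(\bb x_r;\bb y_d).
\]
Unsent codewords are independent of the sent pair and of the output. A pair with a wrong first index, a wrong second index, or two wrong indices therefore passes with probability at most $e^{-n(I-\delta)}$, where $I$ is the respective quantity above. These quantities exceed $b_1$, $b_2$ and $b_1+b_2$. The destination thus finds the pair with probability tending to one, and it outputs the label.

To meet the power limits, scale all inputs down slightly and send zero in place of any word that violates its limit. Fix a good realization of the code and of the encoder randomness. The relays forward with a delay of one block, whose rate cost vanishes over many blocks. This proves (\ref{eq:gen}).

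\textbf{Step 4) The joint law.} Assume $t\ge0$. If $\varrho=0$, take $\bb x_r$ independent of $(U_1,U_2)$. If $\varrho>0$ and $t\le\varrho$, let $U_1=x_{r1}$, and let $U_2$ be $(t/\varrho)x_{r2}$ plus independent noise. In both cases (\ref{eq:gen}) gives (\ref{eq:ach}).

If $t>\varrho>0$, let $x_{ri}$ be $k_iU_i$ plus independent noise, where $k_1k_2=\varrho/t$ and $k_2\in[\varrho/t,1]$. Then $I_0=L(t)$ and
\[
J_1=R_1+\log(1+(1-t^2k_2^2)\beta),\qquad J_2=R_2+\log(1+(1-t^2k_1^2)\alpha).
\]
Let $\bar R$ be the minimum in (\ref{eq:ach}). We have $J_1\ge\bar R$ at $k_2=\varrho/t$, and $J_2\ge\bar R$ at $k_2=1$. The numbers $t^2k_i^2$ lie in $[\varrho^2,t^2]$ and have product $\varrho^2t^2$, so $\prod_i(1-t^2k_i^2)\ge(1-t^2)(1-\varrho^2)$. Using $(1+x\beta)/(1+y\beta)\ge x/y$ for $x\le y$, and likewise for $\alpha$,
\[
J_1+J_2\ge\big[R_1+R_2-L(t)\big]+\big[L(\varrho)+\log(1+(1-\varrho^2)\alpha)+\log(1+(1-\varrho^2)\beta)\big].
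\]
The first bracket is at least $\bar R$, and so is the second by (\ref{eq:oz}). The nonempty closed sets $\{J_1\ge\bar R\}$ and $\{J_2\ge\bar R\}$ thus cover the interval of $k_2$, and hence intersect. A common point gives (\ref{eq:ach}).
\end{IEEEproof}

\subsection{Optimality Condition}
We can now state the main result.

\begin{theorem}[Exact optimality condition]\label{th:main}
Let the first hop be arbitrary.
\begin{enumerate}
\item Suppose $\rho<1$ and (\ref{eq:A}) holds, as is the case when $\min(\alpha,\beta)\sin^2\varphi_h\ge5/4$. Then
\[
C=R^*\quad\text{if and only if}\quad P_s\ge P^*.
\]
For $\rho<1$, the equivalence also holds without (\ref{eq:A}) if $\bb G$ has rank two and some minimizer in (\ref{eq:P}) has $|t|>\rho$.
\item Suppose $\rho=1$. Then $C=R^*$ if and only if
\[
R^*\le\max_{\bb Q_s\succeq0,\ \tr\bb Q_s\le P_s}\ \min_i\ \log(1+\bb g_i\bb Q_s\bb g_i^\dagger).
\]
\end{enumerate}
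\end{theorem}
\begin{IEEEproof}
In part 1, necessity is Theorem \ref{th:conv}, and sufficiency is Theorem \ref{th:ach} with $\varrho=\rho$ at a minimizer.

In part 2, sufficiency is as in \cite{KC}: both relays decode the whole message and send the same codeword. For necessity, the derivation of (\ref{eq:tight}) still applies and gives $\E\|x_{r1}^n-x_{r2}^n\|^2=o(n)$. Hence $I(\bb x_r^n;\bb y_d^n|x_{ri}^n)=o(n)$, and
\[
nR^*-o(n)\le I(\bb x_s^n;x_{ri}^n)+I(\bb x_r^n;\bb y_d^n|x_{ri}^n)\le n\log(1+\bb g_i\bb Q_s\bb g_i^\dagger)+o(n)
\]
for both $i$, where $\bb Q_s$ is the normalized second-moment matrix of $\bb x_s^n$.
\end{IEEEproof}

\begin{remark}\label{rem:kkt}
The problem defining $P^*$ is not convex. However, under (\ref{eq:A}) and for $\bb G$ of rank two, every stationary configuration is a global minimizer. Indeed, the proof of Theorem \ref{th:conv} shows that its power is at most any $P_s$ with $C=R^*$, and we may take $P_s=P^*$.
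\end{remark}

\begin{remark}
The condition $P_s\ge P^*$ is sufficient for every $\rho<1$, but necessity needs some restriction. If $\bb G$ is fixed and $\rho\to1$ with $\bb S$ bounded, then $P^*\to\infty$, whereas a common message achieves $R^*$ with bounded power.
\end{remark}

\subsection{Symmetric Channels}
Let $\alpha=\beta$, $\|\bb g_1\|=\|\bb g_2\|=1$ and $c_g=\bb g_1\bb g_2^T$. Put
\[
p=P_s/2,\qquad \Gamma=(1+p)^2-c_g^2p^2,\qquad t_0=\frac{c_gp}{1+p},\qquad \tau=\max(\rho,t_0).
\]

\begin{theorem}[Closed form]\label{th:sym}
Consider a symmetric network with $c_g<1$ and $\rho<1$ that satisfies (\ref{eq:A}). Then $C=R^*$ if and only if
\begin{equation}\label{eq:sym}
R^*\le2\log\frac{\Gamma}{1+p-c_gp\tau}-L(\tau).
\end{equation}
If $\rho>0$, the condition of \cite[Theorem 5]{KC} fails for all $P_s$ in some interval $[P^*,P^*+\epsilon)$. If $c_g>0$, the cut-set bound equals $R^*$, and so exceeds $C$, for all $P_s$ in some interval $(P^*-\epsilon,P^*)$.
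\end{theorem}
\begin{IEEEproof}
\textbf{Step 1) The formula.} Let $\bb J$ exchange the two coordinates. The map $(\bb F,\bb u_1,\bb u_2)\mapsto(\bb J\bb F\bb J,\bb J\bb u_2,\bb J\bb u_1)$ exchanges $R_1$ and $R_2$ and preserves $t$ and the power. On its fixed points $R_1=R_2$, so the first two constraints in (\ref{eq:P}) are redundant by (\ref{eq:asum}). Minimize the power over the fixed points. The gradient of a symmetric Lagrangian at a fixed point is tangent to the set of fixed points. The minimizer is therefore stationary for the full problem, with $\nu_1=\nu_2=0$. By Remark \ref{rem:kkt}, its power is $P^*$.

In the eigenbasis of $\bb J$, put $\bb E=\diag(1+c_g,1-c_g)$. A fixed point of power $2p$ has $\bb u_1=(\sqrt{(1+t)/2},\sqrt{(1-t)/2})^T$ up to signs, and $\bb f_1$ is any vector with $\bb f_1^T\bb E^{-1}\bb f_1=p$. Thus $1+\|\bb f_1\|^2=\bb f_1^T(\bb I+(p\bb E)^{-1})\bb f_1$. By the Cauchy--Schwarz inequality, $R_1$ is largest exactly when $\bb f_1$ is parallel to $(\bb I+(p\bb E)^{-1})^{-1}\bb u_1$, and then
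\[
e^{-R_1}=\bb u_1^T(\bb I+p\bb E)^{-1}\bb u_1=\frac{1+p-c_gpt}{\Gamma}.
\]
This $R_1$ is nondecreasing in $t$. The derivative of $2R_1-L(t)$ has the sign of $t_0-t$, and its maximum value is $\log\Gamma$. Hence $t=\tau$ maximizes $2R_1-\max\{L(t),L(\rho)\}$, which proves (\ref{eq:sym}).

\textbf{Step 2) The earlier condition.} Let $\rho>0$, and suppose that condition holds at $P_s=P^*$. Then the BC region of \cite{KC} contains private rates $R_1',R_2'$ and a common rate $R_c$ with sum $R^*$. By \cite[Theorem 4]{KC},
\[
R_c\ge R^*-\log\det(\bb I+(1-\rho)\bb S)=\log\frac{1+(\alpha+\sigma)(1+\rho)}{1+(\alpha+\sigma)(1-\rho)}.
\]
The relation $\bb w\bb w^T\preceq\bb S$ for (\ref{eq:w}) gives $\alpha+\sigma\ge2\rho/(1-\rho^2)$. Therefore
\[
R_c\ge\log\frac{(1+\rho)^2}{(1-\rho)(1+3\rho)}>L(\rho).
\]
Apply (\ref{eq:bc}) to BC codes approaching these rates, with $W_i$ the pair of messages for relay $i$. In the limit, $\nu(R_c-L(\rho))\le0$, so $\nu=0$ and $\theta=\lambda_i>0$. Applying (\ref{eq:bc}) to the Gaussian variables of Step 1 with $t=t_0$ now gives $R^*\ge\log\Gamma$.

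Following Sato \cite{Sato}, give the relay noises the correlation $z=c_g/(1+p(1-c_g^2))<1$. Hadamard's inequality and the arithmetic-geometric mean inequality give, for every input of power at most $2p$,
\[
I(\bb x_s;\bb y_r)\le\log\frac{(1+p(1-c_g^2)-c_gz)^2}{(1-c_g^2)(1-z^2)}=\log\Gamma.
\]
The BC region of \cite{KC} is the convex hull of triples generated by Gaussian inputs with a common layer $\bb x_c$. Each such triple has $R_c\le\min_iI(\bb x_c;y_{ri})$ and $R_1'+R_2'\le I(\bb x_s;\bb y_r|\bb x_c)$. Its sum can reach $\log\Gamma$ only if $I(\bb x_c;y_{r1})=I(\bb x_c;y_{r2})=I(\bb x_c;\bb y_r)$. In that case $\E[\bb x_c|\bb y_r]$ is a linear function of $y_{r1}$ alone and also of $y_{r2}$ alone. As $\bb y_r$ has nonsingular covariance, this function is zero, and $R_c=0$. The same follows for convex combinations, contradicting $R_c>L(\rho)$. So the condition fails at $P^*$. By compactness, the powers at which it holds form a closed set.

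\textbf{Step 3) The cut-set bound.} Let $c_g>0$ and $P_s=P^*$. Take independent Gaussian inputs with covariances $\bb Q_s$ and $\bb Q(\rho)$. The MAC cut is $R^*$, and the other three cuts are
\[
\log\det(\bb I+\bb G\bb Q_s\bb G^T),\qquad R^*-a_i+\log(1+\bb g_i\bb Q_s\bb g_i^T)\quad(i=1,2).
\]
At the minimizer of Step 1, $\bb f_i$ is not parallel to $\bb u_i$. So for $\bb Q_s=\bb F\bb F^T$, the last two cuts exceed $R^*$. The first is at least $R_1+R_2-L(t)\ge R^*$ by (\ref{eq:oz}). For the waterfilling $\bb Q_s$, the first cut strictly exceeds its value $\log\Gamma\ge R^*$ at $p\bb I$. By concavity, a suitable mixture of the two covariances makes all three cuts exceed $R^*$. This persists when the power is reduced slightly.
\end{IEEEproof}

\begin{remark}
When $\rho\le t_0$, (\ref{eq:sym}) reads $R^*\le\log\Gamma$, and $\log\Gamma$ is the sum capacity of the first hop (cf.\ \cite{CS}). In this range the optimal relay correlation costs no source power beyond what is needed to deliver the rate $R^*$.
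\end{remark}

\section{Numerical Results}
Consider a symmetric second hop with $\alpha=\beta=40/9$ and $\cos\varphi_h=4/5$. Then $\rho=1/2$, $e^{R^*}=169/9$ and $e^{a_i}=13/3$. Condition (\ref{eq:A}) holds, since $\psi(a_1,a_2)=5/8$. The scheme of \cite{KC} needs a common rate of at least $\log(13/5)$, or $1.38$ bits. The penalty $L(\rho)$ is $0.42$ bits.

Table \ref{tab} compares three source powers. The cut-set bound first reaches $R^*$ at the waterfilling power $\frac{26}{3}(1-c_g^2)^{-1/2}-2(1-c_g^2)^{-1}$ for the listed $c_g$. The exact threshold comes from (\ref{eq:sym}). The condition of \cite{KC} requires $R^*+R_c\le2\log(1+(1+c_g)p)$, which gives the first two entries of the last column. The other two follow from Theorem \ref{th:sym}.

\begin{table}[h]
\centering
\caption{Source power at which the rate $R^*$ is reached}
\label{tab}
\begin{tabular}{c|c|c|c|c}
$c_g$ & $\tau$ at $P^*$ & Cut-set bound & Exact threshold $P^*$ & Condition of \cite{KC}\\ \hline
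0 & 0.50 & 6.67 & 8.01 & $\ge11.97$\\
0.3 & 0.50 & 6.89 & 7.35 & $\ge9.21$\\
0.6 & 0.50 & 7.71 & 7.87 & $>P^*$\\
0.8 & 0.66 & 8.89 & 9.56 & $>P^*$
\end{tabular}
\end{table}

The threshold is not monotone in $c_g$. Moderately aligned first-hop vectors need less power than orthogonal ones, which the cut-set bound does not predict.

To illustrate the range of Theorem \ref{th:main}, take $\alpha=\beta=5$, as in \cite[Fig. 4]{KC}. Part 1 covers $\varphi_h\ge30^\circ$ and part 2 covers $\varphi_h\le25^\circ$, for every first hop.

\section{Conclusion}
For second hops satisfying (\ref{eq:A}), and for those with $\rho=1$, we found the least source power at which the vector Gaussian parallel relay network performs as if its relays cooperated fully. In the first case it is attained by DF with correlated codewords shared by the two hops, and in the second by a common message. No other relaying strategy reaches the MAC cut with less power. The threshold for the remaining second hops with a general first hop, and the capacity below the threshold, are left open.

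\appendices
\section{Proof of Lemma \ref{lem:res}}
Talagrand's inequality \cite{Talagrand} states that any law on $\mathbb C^n$ can be coupled with $\mathcal{CN}(0,\bb I)$ so that the mean squared distance is at most its relative entropy with respect to $\mathcal{CN}(0,\bb I)$. For the law of $Z$ given $(X,W)$, this relative entropy has mean $I(W;Y|X)\le n\delta$. We may therefore realize $Z'$, independent of $(X,W)$, with $\E\|Y'-Y\|^2\le n\delta$.

Let $N_1,N_2$ be white Gaussian vectors, independent of each other and of everything else, with variances $\tau_1=\delta^{1/3}$ and $\tau_2=\delta^{2/3}$. The vector $Y'+N_1+N_2$ is the sum of $Y+N_1$ and $Y'-Y+N_2$. Hence
\begin{align*}
h(Y'|W)&\le h(Y'+N_1+N_2|W)\\
&\le h(N_1+N_2)+I(Y;Y+N_1|W)+I(Y'-Y;Y'-Y+N_2|W)\\
&\le h(Y+N_1|W)+n\log(1+\tau_2/\tau_1)+n\log(1+\delta/\tau_2).
\end{align*}
Also,
\begin{align*}
h(Y+N_1|W)-h(Y|W)&=I(N_1;Y+N_1|W)\le I(N_1;Z+N_1|X,W)\\
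&=h(Z+N_1|X,W)-h(Z|X,W)\le n\log(1+\tau_1)+n\delta.
\end{align*}
Each of the three logarithms is at most $\delta^{1/3}$. Since $h(Y')=h(Y)$, the lemma follows.

\section{Proof of Lemma \ref{lem:ext}}
\textbf{Step 1) A derivative formula.} We derive a matrix form of the mismatched estimation identity of \cite{Verdu}. In the setting of (\ref{eq:D}), define
\[
\zeta=\E[\xi-\Pi\bb T^\dagger\bb Z\,|\,\bb O],\qquad \bb N_\Pi(\Phi)=\E[\zeta\zeta^\dagger],\qquad \bb M=(\bb I+\Pi\Phi)^{-1}.
\]
The matrix $\bb N_\Pi$ depends on $\bb T$ only through $\Phi$, since $\bb T^\dagger\bb O$ is a sufficient statistic. It is nondecreasing in $\Phi$. Indeed, a larger $\Phi$ is obtained by appending observations with independent noise, and the old $\zeta$ is the conditional mean of the new one.

The linear estimate $\bb M\Pi\bb T^\dagger\bb O$ of $\xi$ has error $\bb M(\xi-\Pi\bb T^\dagger\bb Z)$. By orthogonality, the error matrix of the conditional mean is
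\[
\Sigma=\bb M\big(\bb K+n\Pi\Phi\Pi-\bb N_\Pi(\Phi)\big)\bb M^\dagger.
\]
Along a smooth path of $\bb T$, we have $dI(\xi;\bb O)=\tr(\Sigma\,d\Phi)$ for any input with finite second moments \cite{PV}. Moreover, $d(\Phi\bb M)=\bb M^\dagger\,d\Phi\,\bb M$ and $d\log\det(\bb I+\Pi\Phi)=\tr[(\Pi+\Pi\Phi\Pi)\,d(\Phi\bb M)]$. Substituting in (\ref{eq:D}),
\begin{equation}\label{eq:dD}
dD_\Pi(\Phi)=\tr\big[\bb N_\Pi(\Phi)\,d\big(\Phi(\bb I+\Pi\Phi)^{-1}\big)\big].
\end{equation}

\textbf{Step 2) Reduction to relative entropies.} Put $\hat\xi=\E[\xi|W]$ and $\tilde\xi=\xi-\hat\xi$, and denote rows by subscripts. Let $\Pi_1=\diag(1,0)$ and $\Pi_2=\diag(0,1)$. Write $D$ for $D_{\bb I}$ with input $\xi$. Write $\tilde D$ for $D_{\Pi_2}$ with input $\tilde\xi$ conditioned on $W$, averaged over $W$. Subscripts $f$ and $v$ indicate the Gram matrices $\bb f\bb f^T$ and $\bb v\bb v^T$.

Use $I(W;Y)=I(\xi;Y)-I(\xi;Y|W)$, and express all four mutual informations through (\ref{eq:D}). By (\ref{eq:hyp}), the trace terms of the two conditional ones add to
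\[
-\ell\E\|\tilde\xi_1\|^2+m(\E\|\tilde\xi_2\|^2-n)=-\ell\E\|\tilde\xi_1\|^2-m\E\|\hat\xi_2\|^2+m(K_{22}-n).
\]
The right side of (\ref{eq:ext}) minus the left side is therefore
\[
\lambda D_f-\mu D_v+\theta\tilde D_v-\lambda\tilde D_f+\ell\E\|\tilde\xi_1\|^2+m\E\|\hat\xi_2\|^2.
\]
Since $(\lambda-\mu)D_f\ge0$, it suffices to prove
\begin{equation}\label{eq:goal}
\mu(D_v-D_f)\le\theta\tilde D_v-\lambda\tilde D_f+\ell\E\|\tilde\xi_1\|^2+m\E\|\hat\xi_2\|^2.
\end{equation}

\textbf{Step 3) A path between the two receivers.} For real $\Psi\succeq0$ with $\Psi_{22}<1$, define
\[
\Phi[\Psi]=\Psi+\frac{\Psi\Pi_2\Psi}{1-\Psi_{22}}.
\]
Direct multiplication shows that $\Phi=\Phi[\Psi]$ satisfies
\begin{equation}\label{eq:maps}
\Phi(\bb I+\Pi_2\Phi)^{-1}=\Psi,\qquad \Phi(\bb I+\Phi)^{-1}=\Psi(\bb I+\Pi_1\Psi)^{-1}.
\end{equation}
The map $\Phi[\cdot]$ is monotone, because with $\bb e_2=(0,1)^T$,
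\[
\bb x^T\Phi[\Psi]\bb x=\max_{y\in\mathbb R}\big\{(\bb x+y\bb e_2)^T\Psi(\bb x+y\bb e_2)-y^2\big\}.
\]
For $0\le s\le1$, let
\[
\Psi_s=(1-s)\Psi_f+s\Psi_v,\qquad \Phi_s=\Phi[\Psi_s],\qquad \Phi_s'=\Phi[(1-s)\Psi_f].
\]
Then $\Phi_s$ runs from $\bb f\bb f^T$ to $\bb v\bb v^T$, $\Phi_s'$ runs from $\bb f\bb f^T$ to $0$, and $\Phi_s'\preceq\Phi_s$. Both are explicit sums of rank-one terms, so they have factors $\bb T$ that are smooth on $(0,1)$ and continuous on $[0,1]$. Thus (\ref{eq:dD}) can be integrated along them.

Let $\bb O_s=\bb T_s\xi+\bb Z$ have Gram matrix $\Phi_s$. Suppressing $s$, put
\[
\zeta=\E[\xi-\bb T_s^\dagger\bb Z\,|\,\bb O_s],\qquad \eta=\E[\tilde\xi-\Pi_2\bb T_s^\dagger\bb Z\,|\,\bb O_s,W].
\]
Here $\eta_1$ is a conditional mean of $\tilde\xi_1$. Also $\zeta_2=\E[\hat\xi_2+\eta_2|\bb O_s]$ and $\E[\eta_2|W]=0$. Hence
\begin{equation}\label{eq:proj}
\E\|\eta_1\|^2\le\E\|\tilde\xi_1\|^2,\qquad \E\|\zeta_2\|^2\le\E\|\hat\xi_2\|^2+\E\|\eta_2\|^2.
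\end{equation}

\textbf{Step 4) Integration.} Apply (\ref{eq:dD}) conditionally on $W$. The first identity in (\ref{eq:maps}) gives
\[
\tilde D_v-\tilde D_f=\int_0^1\tr\big[(\Psi_v-\Psi_f)\E[\eta\eta^\dagger]\big]\,ds,\qquad
\tilde D_f\le\int_0^1\tr\big[\Psi_f\,\E[\eta\eta^\dagger]\big]\,ds.
\]
The equality uses the path $\Phi_s$. The inequality uses the path $\Phi_s'$ and the monotonicity of $\bb N_{\Pi_2}$. Multiply the first relation by $\theta$ and subtract $\lambda-\theta\ge0$ times the second. By (\ref{eq:hyp}) and (\ref{eq:proj}),
\begin{equation}\label{eq:c1}
\theta\tilde D_v-\lambda\tilde D_f\ge m\int_0^1\E\|\eta_2\|^2\,ds-\ell\E\|\tilde\xi_1\|^2.
\end{equation}

By the second identity in (\ref{eq:maps}), the derivative of $\Phi_s(\bb I+\Phi_s)^{-1}$ is $\bb M_s^T(\Psi_v-\Psi_f)\bb M_s$, where $\bb M_s=(\bb I+\Pi_1\Psi_s)^{-1}$. The second row of $\bb M_s$ is $(0,1)$. So (\ref{eq:hyp}) gives $\mu\bb M_s^T(\Psi_v-\Psi_f)\bb M_s\preceq m\Pi_2$. By (\ref{eq:dD}) and (\ref{eq:proj}),
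\[
\mu(D_v-D_f)\le m\int_0^1\E\|\zeta_2\|^2\,ds\le m\E\|\hat\xi_2\|^2+m\int_0^1\E\|\eta_2\|^2\,ds.
\]
Together with (\ref{eq:c1}), this proves (\ref{eq:goal}).

\begin{thebibliography}{99}
\bibitem{Schein} B. E. Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, MIT, 2001.
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{DDF} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode-forward for relay networks,'' arXiv:1510.00832.
\bibitem{WOPS} X. Wu, A. \"Ozg\"ur, M. Peleg, and S. Shamai, ``New upper bounds on the capacity of primitive diamond relay channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019.
\bibitem{GLL} D. G\"und\"uz, Y. Liu, and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.
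\bibitem{TK} D. Traskov and G. Kramer, ``Reliable communication in networks with multi-access interference,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.
\bibitem{AH} R. Ahlswede and T. S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{KLC} W. Kang, N. Liu, and W. Chong, ``The Gaussian multiple access diamond channel,'' arXiv:1104.3300.
\bibitem{SK} S. Saeedi Bidokhti and G. Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast channel,'' arXiv:1510.00994.
\bibitem{Ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{KC} M. Kim and S.-Y. Chung, ``Cooperative transmission for a vector Gaussian parallel relay network,'' arXiv:0909.1817.
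\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{CP} S. Choi and S. S. Pradhan, ``A graph-based framework for transmission of correlated sources over broadcast channels,'' arXiv:cs/0608006.
\bibitem{MLK} P. Minero, S. H. Lim, and Y.-H. Kim, ``Hybrid coding: An interface for joint source-channel coding and network communication,'' arXiv:1306.0530.
\bibitem{LC} S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023.
\bibitem{GohariNair} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
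\bibitem{LV} T. Liu and P. Viswanath, ``An extremal inequality motivated by multiterminal information-theoretic problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{BWO} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Sato} H. Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{CS} G. Caire and S. Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
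\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{Verdu} S. Verd\'u, ``Mismatched estimation and relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\end{thebibliography}

\end{document}
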